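# Sharp Counterfactuals in Centralized School Choice: A Short Proof for Partially Ordered Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A researcher who evaluates an admissions reform usually knows only part of each student's ranking. Li and Mourifié (2025) study finite markets in which each student's preference may be any total order compatible with a given partial order. They show that a system of linear inequalities selects exactly the matchings that are stable under some admissible profile. We give a short proof of this theorem from the definition of stability. One explicit utility formula supplies the required preferences, so the proof needs no order-extension theorem and no earlier characterization of stable matchings. We also shorten the proof of their upper bound on cutoffs, and we determine which sets of admissible preferences make the inequalities exact in every finite market.

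**Keywords:** School choice, Stable matching, Partial orders, Partial identification, Integer programming.

**JEL Classification:** C61, C78, D47.

## 1 Introduction

Predicting the effect of new priorities or capacities in a centralized admissions system requires information about what students want. Submitted lists and realized assignments reveal some comparisons between programs and leave many others open. The natural prediction is therefore a set: the matchings that would be stable after the reform under at least one preference profile consistent with the data.

Li and Mourifié (2025), henceforth LM, describe this set without enumerating profiles. In a finite market, each of its members satisfies one linear inequality per student-program pair (their Theorem 1). When each student's admissible preferences are all the total orders compatible with a partial order, the inequalities are also sufficient (their Theorem 2). This is their main theorem: it is the reason their integer program yields sharp bounds. Their proof rests on the inequalities of Baïou and Balinski (2000) for known preferences.

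A second route to the result runs through *weak stability* (Irving, 1994). A matching is weakly stable if and only if it is stable under some completion of the preferences. See Manlove et al. (2002) for ties, and Manlove (2002) and Kuvalekar (2022) for partial orders in one-to-one markets. For ties, Kwanashie and Manlove (2013, Theorem 3.1) express weak stability by inequalities of the same form as LM's. We therefore claim no novelty for the characterization itself.

Our main contribution is a simpler proof. Give each program a positive weight, with the student's assigned program outweighing all the others together. Let her utility from program $j$ be the total weight of $j$ and the programs known to be worse than $j$. This utility respects every known comparison. Moreover, another program can beat the assigned one only by collecting its weight, that is, only by being known to be better. The inequalities say precisely that every such program is filled with higher-priority students. Hence the matching is stable.

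Summing geometric weights over lower contour sets is a classical device of utility theory; see, for example, Rader (1963). What we add is the dominant weight on the assigned program.

We also give two supplements, neither of which is needed for the main proof. The first is a short proof of LM's upper bound on cutoffs, for positive capacities and arbitrary nonempty sets of admissible preferences. The second is a necessary and sufficient condition on those sets for the inequalities to be exact in every finite market. It covers the sets that LM derive from robust undominated strategies alone, to which their Theorem 2 need not apply.

Section 2 sets up the model. Section 3 states the theorems and compares the arguments. Section 4 goes beyond partial orders, and Section 5 concludes. Proofs are collected in the appendix, where A.1 and A.2 contain the whole proof of the main theorem.

#### Notation and preliminaries

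A *partial order* $\succ^P$ is an irreflexive and transitive relation. We write $j\succeq^P l$ when $j=l$ or $j\succ^P l$. A *total order* is a partial order that compares any two distinct elements. A total order $\succ$ is *compatible* with $\succ^P$ if $j\succ^P l$ implies $j\succ l$. The indicator function is $\mathbf 1(\cdot)$.

## 2 Framework and matching environment

The students are $\Omega=\{1,\dots,N\}$ and the programs are $\mathcal J_0=\{0,1,\dots,J\}$, where $0$ is the outside option. Program $j$ has an integer capacity $q_j\ge 0$, with $q_0=N$. Student $\omega$ has priority score $S_{\omega j}\in[0,1]$ at program $j$. Scores and capacities are those of the counterfactual under study.

**Definition 1 (Matching matrix).** A *matching matrix* is a matrix $d\in\{0,1\}^{\Omega\times\mathcal J_0}$ with $\sum_j d_{\omega j}=1$ for each $\omega$ and $\sum_\omega d_{\omega j}\le q_j$ for each $j$. We write $\mu(\omega)$ for the program to which $d$ assigns $\omega$. Program $j$ is *full* if $\sum_\omega d_{\omega j}=q_j$.

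**Definition 2 (Stability).** Let each student $\omega$ have a total order $\succ_\omega$ on $\mathcal J_0$. A matching matrix is *stable* under this profile if, for every $\omega$ and every $j\ne0$:

1. *Individual rationality:* $0\succ_\omega\mu(\omega)$ does not hold.
2. *No waste:* if $j\succ_\omega\mu(\omega)$, then $j$ is full.
3. *No justified envy:* if $j\succ_\omega\mu(\omega)$ and $\mu(\omega')=j$, then $S_{\omega'j}>S_{\omega j}$.

The researcher knows only that $\succ_\omega$ lies in a nonempty set $\mathcal C_\omega$ of total orders, called the student's *preference bound*. We write $j\rhd_\omega l$ if every order in $\mathcal C_\omega$ ranks $j$ above $l$. This is the "certainly preferred" relation of Aziz et al. (2016).

**Definition 3 (Identified set).** The set $\mathcal D$ consists of the matching matrices that are stable under some profile with $\succ_\omega\,\in\mathcal C_\omega$ for every $\omega$.

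**Example 1.** Let $\mathcal J_0=\{0,1,2,3\}$. Suppose the data on a student reveal $1\succ^P 2\succ^P 0$ and nothing about program $3$. Her preference bound contains four orders, one for each position of program $3$.

## 3 Identification of counterfactual stable matchings

### 3.1 Characterization by linear inequalities

LM consider the system

$$
q_jd_{\omega j}+q_j\sum_{l:\ l\succ j\text{ for some }\succ\,\in\,\mathcal C_\omega}d_{\omega l}+\sum_{\omega':\,S_{\omega'j}>S_{\omega j}}d_{\omega'j}\ \ge\ q_j
\qquad(\omega\in\Omega,\ j\in\mathcal J_0).\tag{1}
$$

**Theorem 1 (LM, Theorems 1 and 2).** *Let $d$ be a matching matrix.*

*(i) For any preference bounds, if $d\in\mathcal D$, then $d$ satisfies (1).*

*(ii) Suppose each $\mathcal C_\omega$ is the set of all total orders compatible with a partial order $\succ^P_\omega$. Then $d\in\mathcal D$ if and only if $d$ satisfies (1). In this case, (1) coincides term by term with*

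$$
q_jd_{\omega j}+q_j\sum_{l:\ l\ne j\text{ and not }j\succ^P_\omega l}d_{\omega l}+\sum_{\omega':\,S_{\omega'j}>S_{\omega j}}d_{\omega'j}\ \ge\ q_j
\qquad(\omega\in\Omega,\ j\in\mathcal J_0).\tag{2}
$$

Under the hypothesis of (ii), the integer program over matching matrices subject to (2) has feasible set $\mathcal D$. Minimizing and maximizing an outcome $\sum_{\omega,j}\gamma_{\omega j}d_{\omega j}$ in that program therefore gives its sharp bounds.

The preferences used in the proof come from the following formula.

**Lemma 1.** *Let $\succ^P$ be a partial order on $\mathcal J_0$ and let $m\in\mathcal J_0$. Ranking the programs by the utility*

$$
U^m(j)=\mathbf 1(j\succeq^P m)+\sum_{l:\ j\succeq^P l}2^{-l-1}\tag{3}
$$

*gives a total order $\succ^m$ that is compatible with $\succ^P$ and in which $j\succ^m m$ only if $j\succ^P m$.*

**Example 1 (continued).** The table evaluates (3) for two possible assignments $m$.

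| $m$ | $16\,U^m(0)$ | $16\,U^m(1)$ | $16\,U^m(2)$ | $16\,U^m(3)$ | Order, best first |
|---|---|---|---|---|---|
| $2$ | $8$ | $30$ | $26$ | $1$ | $1,2,0,3$ |
| $3$ | $8$ | $14$ | $10$ | $17$ | $3,1,2,0$ |

A student assigned to program $2$ prefers only program $1$ to it, as the data require. A student assigned to program $3$ prefers nothing to it.

### 3.2 Cutoff bounds and generalized deferred acceptance

Before solving the integer program, LM remove variables by bounding admission cutoffs. In this subsection all capacities are positive. The *cutoff* $c_j$ of a matching matrix is the lowest score among the students assigned to $j$ if $j\ne0$ and $j$ is full. Otherwise $c_j=0$.

For $x\in[0,1]^{\mathcal J_0}$, let $F_\omega(x)=\{j:S_{\omega j}\ge x_j\}$. At $x$, student $\omega$ *waits for* $j$ if $j\notin F_\omega(x)$. She *holds* $j$ if $j$ is the best element of $F_\omega(x)$ under some order in $\mathcal C_\omega$.

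LM's Algorithm 2 starts from $x^{(0)}=(1,\dots,1)$ and updates each coordinate as follows. Suppose $h$ students hold $j$. If $h\ge q_j$, then $x_j$ is unchanged. Otherwise it falls to the $(q_j-h)$-th highest score among those waiting for $j$, or to $0$ if too few are waiting. Every holder outscores every waiting student, so the update is the single formula

$$
x^{(k+1)}_j=\min\{x^{(k)}_j,\ t_j(x^{(k)})\}.\tag{4}
$$

Here $t_j(x)$ is the $q_j$-th highest score at $j$ among the students who hold or wait for $j$, and $t_j(x)=0$ if there are fewer than $q_j$ of them.

**Theorem 2 (LM, Theorems 3 and 4).** *For any preference bounds and positive capacities, the sequence (4) is nonincreasing and reaches its limit $\bar c$ in finitely many steps. The cutoff vector $c$ of every $d\in\mathcal D$ satisfies $c\le\bar c$ coordinatewise.*

If every $\mathcal C_\omega$ is a singleton, a student holds only her favorite offer. The iteration is then, by definition, LM's Algorithm 1, the program-proposing algorithm of Gale and Shapley (1962) written in terms of cutoffs.

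### 3.3 Comparing to existing proofs

LM's proof of Theorem 1 imports the Baïou–Balinski characterization and compares (1) with it. For sufficiency, it splits the programs into three blocks, extends the partial order on each outer block, and joins the pieces. It then verifies the imported inequality block by block. The passage from (1) to (2) uses a further extension fact, namely that an incomparable pair can be ordered either way.

The weak-stability route also has several stages. Kuvalekar (2022) adds comparisons to each partial order, takes the transitive closure, which must remain a partial order, and applies the theorem of Szpilrajn (1930). An argument like that of Kwanashie and Manlove (2013) is then needed to pass from blocking pairs to inequalities.

In our proof, formula (3) does all the order-theoretic work. It shows that compatible orders exist, it produces the stabilizing profile, and it identifies (1) with (2). The rest of the proof reads stability and (1) as two implications with the same conclusion. The known-preference characterization comes out as a special case.

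The idea of ranking the assigned program as high as the data allow is already in LM, and $\succ^m$ is one of the orders their construction permits. The earlier proofs are also elementary. Our gain is that the order is written down in one line and checked directly, with no outside result.

## 4 Additional preference bounds

The inequalities can be too permissive for general bounds. Take a single student, three programs of capacity one, and the two admissible orders $1\succ2\succ3\succ0$ and $3\succ2\succ1\succ0$. Assigning her to program $2$ satisfies (1), yet under either order she prefers a vacant program.

The proof of Theorem 1 shows which property is missing.

**Definition 4 (Tight bound).** Let $\mathcal C$ be a preference bound with certainly preferred relation $\rhd$. We call $\mathcal C$ *tight* if, for every $m\in\mathcal J_0$ for which $0\rhd m$ fails, some order in $\mathcal C$ ranks above $m$ only programs $j$ with $j\rhd m$.

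By Lemma 1, the set of all orders compatible with a partial order is tight.

**Proposition 1.** *(i) If every $\mathcal C_\omega$ is tight, then $\mathcal D$ is the set of matching matrices that satisfy (1).*

*(ii) If a preference bound $\mathcal C$ is not tight, then there is a finite market in which one student has bound $\mathcal C$, all other preferences are known, and some matching matrix outside $\mathcal D$ satisfies (1).*

We apply this to LM's robust undominated strategies (their Section 5.1). A student submits a ranked list ending with $0$. The researcher specifies a family of feasible sets $B\subseteq\mathcal J_0$, each containing $0$. Let $b(B)$ be the highest listed program in $B$. Consider two collections of arrows:

- The first has $b(B)\to j$ for every $B$ in the family and every $j\in B\setminus\{b(B)\}$.
- The second has those arrows of the first that end at a listed program, together with $j\to0$ for every listed $j\ne0$.

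Let $\succ^{P_1}$ and $\succ^{P_2}$ be their transitive closures. For a student whose list has the maximal permitted length, the bound in LM's Proposition 4 is

$$
\{\succ\ :\ \succ\text{ is compatible with }\succ^{P_1}\text{ or with }\succ^{P_2}\}.\tag{5}
$$

For any other student, it is the set of orders compatible with $\succ^{P_1}$.

**Example 1 (continued).** Let the list be $1,2,0$ and let the feasible sets be $\{0,3\}$ and $\{0,2,3\}$. Then $\succ^{P_1}$ is the chain $2,0,3$, while $\succ^{P_2}$ places $1$ and $2$ above $0$. The only comparison shared by all orders in (5) is that $2$ beats $0$. The order $3,2,0,1$ respects this comparison but is not in (5). Hence (5) does not come from a single partial order.

**Proposition 2.** *Every bound of the form (5) is tight. Consequently, if each student's bound either has this form or consists of all orders compatible with one partial order, then $\mathcal D$ is the set of matching matrices that satisfy (1).*

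We make no claim for unions obtained by combining (5) with further assumptions, such as LM's selectivity ranking.

## 5 Conclusion

LM's inequalities say that a program certainly preferred to a student's assignment is filled with students who outscore her. When her bound comes from a partial order, the utility (3) makes these the only programs she prefers to that assignment, and the sharp characterization follows. The same reasoning applies to every tight bound.

## Appendix A Proofs of Results in Section 3

### A.1 Proof of Lemma 1

Let $L(j)=\{l:j\succeq^P l\}$. The sum in (3) is less than $1$, so it is the fractional part of $U^m(j)$, and its binary digits record the set $L(j)$. Thus $U^m(j)=U^m(k)$ gives $j\succeq^P k\succeq^P j$, so $j=k$ and there are no ties. If $j\succ^P k$, then $L(j)\supsetneq L(k)$, so $U^m(j)>U^m(k)$. Finally, $U^m(j)>U^m(m)\ge1$ forces $j\ne m$ and $\mathbf 1(j\succeq^P m)=1$, that is, $j\succ^P m$. ∎

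### A.2 Proof of Theorem 1

Let $n_{\omega j}$ be the last sum in (1), the number of students assigned to $j$ who outscore $\omega$ there. At most $q_j$ students are assigned to $j$, so $n_{\omega j}\ge q_j$ means that $j$ is full and all its students outscore $\omega$. This never holds for $j=0$, because $n_{\omega0}<N$. Definition 2 therefore says that, for all $\omega\in\Omega$ and $j\in\mathcal J_0$,

$$
j\succ_\omega\mu(\omega)\ \Longrightarrow\ n_{\omega j}\ge q_j.\tag{6}
$$

Row $\omega$ of $d$ has a single $1$, in column $\mu(\omega)$. So the first two terms of (1) add up to $0$ if $j\rhd_\omega\mu(\omega)$, and to $q_j$ otherwise. System (1) therefore says that, for all $\omega$ and $j$,

$$
j\rhd_\omega\mu(\omega)\ \Longrightarrow\ n_{\omega j}\ge q_j.\tag{7}
$$

**Only if part.** For any $\succ_\omega\,\in\mathcal C_\omega$, the premise of (7) implies the premise of (6). Hence (6) implies (7), which proves (i).

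**If part.** Under the hypothesis of (ii), let $\succ_\omega\,\in\mathcal C_\omega$ be the order of Lemma 1 for $\succ^P_\omega$ and $m=\mu(\omega)$. Then $j\succ_\omega\mu(\omega)$ implies $j\succ^P_\omega\mu(\omega)$, and so $j\rhd_\omega\mu(\omega)$. Hence (7) implies (6), and $d\in\mathcal D$.

**Equality of (1) and (2).** If a compatible order ranks $l$ above $j$, then $l\ne j$ and $j\succ^P_\omega l$ fails. Conversely, under these two conditions the order $\succ^l$ of Lemma 1 ranks $l$ above $j$. The middle sums in (1) and (2) thus have the same index set. ∎

### A.3 Proof of Theorem 2

By (4), each coordinate is nonincreasing and takes values among $0$, $1$ and the finitely many scores. The sequence is therefore eventually constant.

Let $d$ be stable under an admissible profile $(\succ_\omega)$, with cutoffs $c$. Then $\mu(\omega)\in F_\omega(c)$. By (6), any $j\succ_\omega\mu(\omega)$ has $c_j>S_{\omega j}$. So $\mu(\omega)$ is the $\succ_\omega$-best element of $F_\omega(c)$.

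We claim that $x\ge c$ implies $t_j(x)\ge c_j$. This is clear if $c_j=0$. Otherwise $q_j$ students are assigned to $j$, all with scores at least $c_j$. Each of them either waits for $j$ at $x$, or has $j\in F_\omega(x)\subseteq F_\omega(c)$ and so holds $j$. This proves the claim. Since $x^{(0)}\ge c$, induction using (4) gives $x^{(k)}\ge c$ for every $k$. ∎

## Appendix B Proofs of Results in Section 4

### B.1 Proof of Proposition 1

**Part (i).** Necessity of (1) is Theorem 1(i). Conversely, let $d$ satisfy (7). Taking $j=0$ shows that $0\rhd_\omega\mu(\omega)$ fails for every $\omega$. Tightness then provides $\succ_\omega\,\in\mathcal C_\omega$ for which $j\succ_\omega\mu(\omega)$ implies $j\rhd_\omega\mu(\omega)$. So (6) holds.

**Part (ii).** Let $m$ violate Definition 4 and put $A=\{j:j\rhd m\}$. Neither $0$ nor $m$ is in $A$. Give every program other than $0$ capacity one. Introduce a student $\omega$ with bound $\mathcal C$ and assign her to $m$. For each $j\in A$, introduce a student with a known order that ranks $j$ first, and assign that student to $j$. Choose distinct scores with $\omega$ lowest at every program.

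Condition (7) holds for $\omega$ because each program in $A$ is filled by a student who outscores her. It holds vacuously for everyone else. However, every order in $\mathcal C$ ranks some $j\notin A$ above $m$. Nobody is assigned to this $j$, so $n_{\omega j}=0<q_j$ and (6) fails. ∎

### B.2 Proof of Proposition 2

Extend the submitted list to a total order by placing the unlisted programs below $0$. Every arrow starts at a listed program and points downward in this order. In particular, $\succ^{P_1}$ and $\succ^{P_2}$ are partial orders.

Fix $m$ and let $A_i=\{j:j\succ^{P_i}m\}$ for $i=1,2$. These two sets are nested:

- If $m$ is unlisted, then $A_2=\emptyset$.
- If $m=0$, then $A_2$ contains every other listed program, so $A_1\subseteq A_2$.
- If $m\ne0$ is listed, then a path of arrows ending at $m$ visits only listed programs other than $0$. The two collections have the same arrows between such programs, so $A_1=A_2$.

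Choose $i$ with $A_i=A_1\cap A_2$ and apply Lemma 1 to $\succ^{P_i}$ and $m$. The resulting order belongs to (5). Any program it ranks above $m$ lies in $A_1\cap A_2$, and is therefore above $m$ in every order in (5). So (5) is tight. The second assertion follows from Lemma 1 and Proposition 1(i). ∎
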